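# SPLIT BREGMAN ITERATIONS AS REGULARIZATION METHODS FOR FRAME BASED IMAGE RESTORATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The constrained split Bregman iteration is applied to noisy ill-posed problems by stopping it early. We justify this in Hilbert spaces, for one inner step and unit Bregman step sizes, without strong convexity, Lagrange multipliers or averaging of iterates. For every coercive convex penalty that is minimal at zero, the iteration with a priori stopping is a regularization method. Under a variational source condition and for small noise, a discrepancy principle for the full residual attains the rate known for Tikhonov regularization. For the $\ell_1$ penalty on tight frame coefficients and an injective blur, this condition holds at every image of finite energy, and the stopping rule of Cai, Osher and Shen converges with any safety factor $\tau>1$. In the discrete frame setting we also obtain oracle bounds of Lasso type for small white noise. The proofs rest on a new estimate for Douglas–Rachford splitting. In finite dimensions, this estimate shows that the splitting approaches the minimizers of a sum of two convex functions whenever they form a nonempty bounded set, with no constraint qualification.

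**Key words.** split Bregman, iterative regularization, discrepancy principle, tight frames

**AMS subject classifications.** 65J20, 90C25, 94A08

## 1. Introduction

An image $u^\dagger$ is to be restored from data
$$f=Au^\dagger+\epsilon, \tag{1.1}$$
where $A$ is a bounded linear operator and $\epsilon$ is noise. We work in real Hilbert spaces, so that discrete images and their continuum limits are treated together. Let $\mathcal D$ be an analysis operator and $J$ a convex penalty. The main example is a tight frame transform with $J=\|\cdot\|_1$. The analysis based approach leads to
$$\min_u J(\mathcal Du)\quad\text{subject to}\quad Au=f. \tag{1.2}$$
With one inner step and unit step sizes, the constrained split Bregman iteration of Goldstein and Osher [9] starts from $d^0=b^0=c^0=0$ and reads
$$\begin{cases}
u^{k+1}=\arg\min_u \frac\mu2\|Au-f+c^k\|^2+\frac\lambda2\|\mathcal Du-d^k+b^k\|^2,\\
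d^{k+1}=\arg\min_d J(d)+\frac\lambda2\|d-\mathcal Du^{k+1}-b^k\|^2,\\
b^{k+1}=b^k+\mathcal Du^{k+1}-d^{k+1},\\
c^{k+1}=c^k+Au^{k+1}-f.
\end{cases} \tag{1.3}$$

Cai, Osher and Shen [5] proved that (1.3) solves (1.2) in finite dimensions. For deblurring, however, that limit fits the noise, and they use the iteration in another way. With $\|\epsilon\|\le\delta$, they seek an approximate solution of
$$\min_u J(\mathcal Du)\quad\text{subject to}\quad \|Au-f\|\le\delta \tag{1.4}$$
by stopping (1.3) at the first $k\ge1$ such that
$$\|Au^k-f\|\le\tau\delta, \tag{1.5}$$
with $\tau=1$. This gives the highest PSNR in both deblurring experiments of [5]. Their theorem does not say why the stopped iterate is close to $u^\dagger$. Moreover, its proof starts from a Lagrange multiplier for (1.2). For an ill-posed problem a multiplier need not exist, even with exact data.

Early stopping is well understood for the exact Bregman iteration, which solves a full variational problem at every step. It was introduced in [18], and rates were obtained in [4, 8]. Less is known for the split iteration.

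- It is a Douglas–Rachford method [15, 22], which converges weakly when a multiplier exists; see [1, 17].
- Jiao, Jin, Lu and Wang [12, 13] dispensed with the multiplier and proved regularization properties, and Jin [14] obtained a rate under a source condition. These regularization results assume a strongly convex $J$, which excludes the $\ell_1$ norm.
- Molinari, Massias, Rosasco and Villa [16] allow general convex penalties. They study averaged iterates of a primal-dual method under a source condition.
- Without a multiplier or strong convexity, Ryu, Liu and Yin [21] showed that, under strong duality, the Douglas–Rachford objective values converge in the mean and along a subsequence.

We prove the following results for the last iterate of (1.3), under the assumptions (A1) and (A2) of Section 2. The main one is that $J$ is coercive.

1. The iteration is a regularization method whenever $k\to\infty$ and $k\delta^2\to0$ (Theorem 3.5). No source condition is needed.
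2. Assume a variational source condition with index function $\varphi$. For small $\delta$, stopping when the full residual falls below $\tau>1$ times the noise level gives the error $O(\varphi(\delta)+\delta)$ (Theorem 3.8). This is the rate known for Tikhonov regularization and for the exact Bregman iteration.
3. Let $\mathcal D$ be a tight frame, $J=\|\cdot\|_1$, and $A$ injective. Then the rule (1.5) itself, with any $\tau>1$, recovers every image of finite energy as $\delta\to0$ (Theorem 4.2).
4. In the discrete frame setting with small white noise, an a priori stopping index gives oracle bounds of Lasso type (Corollary 4.4).

The second and fourth results come from one comparison theorem, Theorem 3.7, which does not require the norm of the noise to be small. For tight frames it shows that the $k$th iterate approximately minimizes the *balanced* model of [5], with balancing weight proportional to $\lambda k$.

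The difficulty is that Douglas–Rachford iterates can rotate. Their residual may decay almost as slowly as $k^{-1/2}$ even when a multiplier exists [6], whereas the theory of the exact Bregman iteration depends on the rate $k^{-1}$. The faster rate is known for the split iteration under strong convexity [23]. Following [18, 12], we track the Bregman distance from the true image to the iterate, and we use weighted sums as in [10]. The new step is to write the rotation as an inner product of the primal error with a *second* difference of the iterates. Second differences are controlled by the decrease of the residual. The entire loss is then an $\ell_2$ sum of primal errors (Theorem 3.3), which coercivity controls.

Section 2 gives the formulation. Section 3 contains the convergence analysis. Section 4 applies it to frame based image restoration.

## 2. Formulation

### 2.1. A penalized model

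Throughout, $\lambda,\mu>0$, $d^\dagger=\mathcal Du^\dagger$ and $f^\dagger=Au^\dagger$. We assume:

**(A1)** $A$ and $\mathcal D$ are bounded, and $\|\mathcal Du\|^2+\|Au\|^2\ge c\|u\|^2$ for some $c>0$.

**(A2)** $J$ is convex and lower semicontinuous, $J\ge J(0)=0$, $J(d^\dagger)<\infty$, and $\|d\|\le\kappa(1+J(d))$ for all $d$.

For a tight frame and $J=\|\cdot\|_1$ on $\ell_2$, both hold with $\kappa=1$ as soon as $d^\dagger\in\ell_1$.

Penalizing both constraints $d=\mathcal Du$ and $Au=f$ gives
$$Q_f(d)=\min_u\big\{\lambda\|\mathcal Du-d\|^2+\mu\|Au-f\|^2\big\},\qquad \Psi_T(d;f)=J(d)+\frac T2Q_f(d).$$
The *gap* of the true image in this model is
$$g(T,f)=\Psi_T(d^\dagger;f)-\inf_d\Psi_T(d;f).$$
The *full residual* $R_k$ of (1.3) is defined by
$$R_k^2=\lambda\|\mathcal Du^{k+1}-d^k\|^2+\mu\|Au^{k+1}-f\|^2 .$$

### 2.2. Douglas–Rachford form

Let $F,G$ be proper, convex and lower semicontinuous on a Hilbert space. Given $z^0$, the Douglas–Rachford iteration is
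$$\begin{aligned}
&y^k=\operatorname{prox}_G(z^k), && p^k=z^k-y^k\in\partial G(y^k),\\
&x^k=\operatorname{prox}_F(y^k-p^k), && q^k=y^k-p^k-x^k\in\partial F(x^k),\\
&r^k=y^k-x^k=p^k+q^k,\quad && z^{k+1}=z^k-r^k=x^k+p^k .
\end{aligned} \tag{2.1}$$
The map $z^k\mapsto z^{k+1}$ is firmly nonexpansive [15]. Applied to two consecutive iterates, this gives
$$\|r^k-r^{k-1}\|^2\le\|r^{k-1}\|^2-\|r^k\|^2 . \tag{2.2}$$

Fix a reference pair $(x^*,y^*)\in\operatorname{dom}F\times\operatorname{dom}G$ such that $\xi=y^*-x^*$ satisfies
$$\langle\xi,x-x^*\rangle=0\quad\text{for all }x\in\operatorname{dom}F. \tag{2.3}$$
For $(x,y)\in\operatorname{dom}F\times\operatorname{dom}G$, write
$$V=F(x)+G(y)-F(x^*)-G(y^*),\qquad e=y-x-\xi .$$
Their values at $(x^k,y^k)$ are denoted by $V_k$ and $e^k=r^k-\xi$. We also put
$$v^k=y^k-y^*,\qquad W_k=\langle q^k,x^k-x^*\rangle+\langle p^k,v^k\rangle-V_k .$$
Since $W_k$ is a sum of two Bregman distances, $W_k\ge0$.

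We call a pair $(T,\Delta)$ with $T\ge2$ and $\Delta>0$ *admissible* if $\|z^0-y^*\|^2\le2T\Delta$ and
$$V+s\langle\xi,e\rangle+\frac T2\|e\|^2\ge-\Delta\quad\text{for all }(x,y)\text{ and }s\in\{0,T\}. \tag{2.4}$$

To put (1.3) in this form, let $Bu=(\sqrt\lambda\,\mathcal Du,\sqrt\mu\,Au)$. The range of $B$ is closed by (A1). Let $F$ be its indicator function. Let $G(y)=J(d)$ if $y=(\sqrt\lambda\,d,\sqrt\mu\,f)$, and $G(y)=\infty$ otherwise. Then (1.3) is (2.1) with
$$x^k=Bu^{k+1},\qquad y^k=(\sqrt\lambda\,d^k,\sqrt\mu\,f),\qquad p^k=(\sqrt\lambda\,b^k,\sqrt\mu\,c^k).$$
This includes $k=0$, because $J$ is minimal at zero. In particular, $R_k=\|r^k\|$ is nonincreasing.

For (1.3) we always take $y^*=(\sqrt\lambda\,d^\dagger,\sqrt\mu\,f)$ and let $x^*$ be its projection onto the range of $B$. Then (2.3) holds, and
$$\|\xi\|^2=Q_f(d^\dagger)\le\mu\|\epsilon\|^2,\qquad V_k=J(d^k)-J(d^\dagger),\qquad \|v^k\|^2=\lambda\|d^k-d^\dagger\|^2 .$$

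**Lemma 2.1.** *For (1.3), a pair with $T\ge2$ and $\Delta>0$ is admissible if*
$$\Delta\ge\max\{g(T,f^\dagger),\ g(T,f),\ \lambda\|d^\dagger\|^2/(2T)\}.$$
*Moreover, $Q_f(d^k)\le\|r^k\|^2$, $Q_{f^\dagger}(d^k)\le\|e^k\|^2$, and*
$$g(T,f)\le g(T/2,f^\dagger)+T\mu\|\epsilon\|^2 . \tag{2.5}$$

*Proof.* Fix $y=(\sqrt\lambda\,d,\sqrt\mu\,f)$ and let $x$ run over the range of $B$. The minimum of $\|y-x\|^2$ is $Q_f(d)$. The minimum of $\|e\|^2=\|(y-y^*)-(x-x^*)\|^2$ is $Q_{f^\dagger}(d)$. Also $2\langle\xi,e\rangle+\|e\|^2=\|y-x\|^2-\|\xi\|^2$.

Hence the infimum of the left side of (2.4) is $-g(T,f^\dagger)$ for $s=0$ and $-g(T,f)$ for $s=T$. We have $\|z^0-y^*\|^2=\lambda\|d^\dagger\|^2$. Finally, (2.5) follows from $\langle\xi,e\rangle\ge-\frac14\|e\|^2-\|\xi\|^2$. $\square$

## 3. Convergence

### 3.1. An estimate for the last iterate

In this subsection we consider the general iteration (2.1). We assume that $(T,\Delta)$ is admissible and put $Z=\sqrt{2T\Delta}$.

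**Lemma 3.1.** *For $0\le k\le T/2$,*
$$\max\{W_k,|V_k|\}\le9Z\|e^k\|+\Delta, \tag{3.1}$$
$$H_k:=\|r^k\|^2-\|\xi\|^2+404\,\Delta/T\ \ge\ \tfrac12\|e^k\|^2 . \tag{3.2}$$
*Furthermore,*
$$\sum_{0\le k\le T/2}\big(W_k+\|e^k\|^2\big)\le14Z^2,\qquad \sum_{0\le k\le T/2}V_k\le20Z^2 . \tag{3.3}$$

*Proof.* We first construct approximate multipliers. Fix $s\in\{0,T\}$. Consider the convex set of pairs $(e,t)$ such that $t\ge V+s\langle\xi,e\rangle$ for some $(x,y)$ with $y-x-\xi=e$. By (2.4), it is disjoint from the open convex set $\{t<-\Delta-\frac T2\|e\|^2\}$. A separating hyperplane cannot be vertical, since the open set projects onto the whole space. Thus there are $w_s$ and $\gamma$ with
$$V+s\langle\xi,e\rangle\ \ge\ \langle w_s,e\rangle-\gamma\ \ge\ -\Delta-\tfrac T2\|e\|^2,$$
where the second inequality holds for every vector $e$.

Evaluating the first inequality at $(x^*,y^*)$ gives $\gamma\ge0$. The second gives $\gamma+\|w_s\|^2/(2T)\le\Delta$. Therefore $\|w_s\|\le Z$, and
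$$P_k:=V_k-\langle w_0,e^k\rangle+\Delta\ge0,\qquad P_k':=V_k+T\langle\xi,e^k\rangle-\langle w_T,e^k\rangle+\Delta\ge0 .$$

Next we remove the drift caused by the noise. Put $\zeta^k=z^k-y^*+k\xi$, so that $\zeta^{k+1}=\zeta^k-e^k$. By (2.1) and (2.3),
$$W_k+V_k=\langle r^k,x^k-x^*\rangle+\langle p^k,e^k\rangle=\langle e^k,z^{k+1}-x^*\rangle=\langle e^k,\zeta^{k+1}-k\xi\rangle .$$
Let $\theta=k/T\le\frac12$ and $w_k=(1-\theta)w_0+\theta w_T$. Then
$$W_k+(1-\theta)P_k+\theta P'_k=\langle e^k,\zeta^{k+1}-w_k\rangle+\Delta. \tag{3.4}$$
Write $\alpha_k=\|\zeta^k-w_k\|$ and $\alpha_k'=\|\zeta^{k+1}-w_k\|$. Expanding the square in (3.4) yields
$$2W_k+P_k+\|e^k\|^2\le\alpha_k^2-\alpha_k'^2+2\Delta. \tag{3.5}$$

We have $\alpha_0\le2Z$, $\alpha_k'^2\le\alpha_k^2+2\Delta$ and $\alpha_{k+1}\le\alpha'_k+2Z/T$. By induction,
$$\alpha_k'\le\sqrt{4Z^2+2(k+1)\Delta}+2kZ/T\le4Z .$$
Hence $\alpha_{k+1}^2-\alpha_k'^2\le18Z^2/T$. The sum of (3.5) over $k\le T/2$ is therefore at most $4Z^2+9Z^2+Z^2$, which gives the first part of (3.3). For the second part, let $K=\lfloor T/2\rfloor$. Then
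$$\sum_{k\le K} V_k\le\sum_{k\le K} P_k+\langle w_0,\zeta^0-\zeta^{K+1}\rangle\le14Z^2+6Z^2 .$$

By (3.4), $2W_k+P_k\le8Z\|e^k\|+2\Delta$. Together with $P_k\ge0$, this proves (3.1). Now $P_k'\ge0$ gives $T\langle\xi,e^k\rangle\ge-10Z\|e^k\|-2\Delta$. Consequently
$$\|r^k\|^2-\|\xi\|^2=\|e^k\|^2+2\langle\xi,e^k\rangle\ge\tfrac12\|e^k\|^2-200Z^2/T^2-4\Delta/T,$$
which is (3.2). $\square$

For the exact Bregman iteration, the analogue of $W_k$ decreases until the residual reaches the noise level [18]. The next lemma identifies the term by which this can fail for the split iteration.

**Lemma 3.2.** *Let $L_k=W_k+\langle v^k,e^k\rangle$. For every $k\ge1$,*
$$\langle r^k,e^k\rangle\le L_{k-1}-L_k+\langle v^{k-1}+v^k,\ r^k-r^{k-1}\rangle . \tag{3.6}$$

*Proof.* The subgradient inequalities at step $k-1$ give
$$V_k-V_{k-1}\ge\langle q^{k-1},x^k-x^{k-1}\rangle+\langle p^{k-1},y^k-y^{k-1}\rangle .$$
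Hence
$$W_{k-1}-W_k\ge\langle q^{k-1}-q^k,x^k-x^*\rangle+\langle p^{k-1}-p^k,v^k\rangle .$$
Insert $q^j=r^j-p^j$, $x^k-x^*=v^k-e^k$ and $p^{k-1}-p^k=r^{k-1}+v^k-v^{k-1}$. The right side becomes
$$\langle r^k,e^k\rangle-\langle v^k,r^k-r^{k-1}\rangle+\langle v^k,e^k\rangle-\langle v^{k-1},e^k\rangle .$$
Substituting $e^k=e^{k-1}+(r^k-r^{k-1})$ in the last term gives (3.6). $\square$

**Theorem 3.3.** *There is an absolute constant $C$ such that, for every admissible $(T,\Delta)$ and all integers $0\le m<n\le T/2$,*
$$\tfrac12\|e^n\|^2\le H_n\le\frac{C}{(n-m)^2}\Big(Z^2+\sum_{k=m}^n\|y^k-y^*\|^2\Big). \tag{3.7}$$

*Proof.* Put
$$N=n-m,\qquad S=\sum_{j=1}^NjH_{m+j},\qquad Y^2=\sum_{k=m}^n\|v^k\|^2 .$$
By (2.2) and (3.2), $H_k$ is nonnegative and nonincreasing. Thus $N^2H_n\le2S$ and $N\|e^n\|\le2\sqrt S$.

Multiply (3.6) at $k=m+j$ by $j$ and sum over $1\le j\le N$. We estimate the three resulting sums.

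Since $2\langle r^k,e^k\rangle=\|r^k\|^2-\|\xi\|^2+\|e^k\|^2\ge H_k-404\Delta/T$, the left side is at least $\frac12(S-51Z^2)$.

By (3.3) and $W_n\ge0$,
$$\sum_{j=1}^Nj(L_{m+j-1}-L_{m+j})=\sum_{k=m}^{n-1}L_k-NL_n\le14Z^2+\sqrt{14}\,ZY+2Y\sqrt S .$$

For the remaining sum, (3.3) gives $\|r^{m+1}-r^m\|^2\le28Z^2$, and (2.2) gives
$$\sum_{j=2}^Nj^2\|r^{m+j}-r^{m+j-1}\|^2\le\sum_{j=2}^Nj^2(H_{m+j-1}-H_{m+j})\le4S,$$
after summation by parts. By the Cauchy–Schwarz inequality, the remaining sum is at most $2Y\sqrt{28Z^2+4S}$.

Altogether, $S\le C(Z^2+ZY+Y\sqrt S)$. This implies $S\le C(Z^2+Y^2)$ with a larger absolute constant, and (3.7) follows. $\square$

The norm of $\xi$ does not appear on the right side of (3.7). This is what will allow white noise.

### 3.2. Convergence without multipliers

We first control the sum in (3.7) by coercivity alone.

**Proposition 3.4.** *Suppose that the iterates (2.1) satisfy $\|v^k\|\le\rho_0+\rho_1V_k$ for all $k$, where $\rho_0,\rho_1\ge0$. If $(2n,\Delta)$ is admissible and $\Delta\le\bar\Delta$, then*
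$$\|e^n\|\le C/\sqrt n,\qquad |V_n|\le C\sqrt\Delta,$$
*where $C$ depends only on $\rho_0,\rho_1,\bar\Delta$.*

*Proof.* Here $Z^2\le4n\bar\Delta$. By (3.3), $\sum_{k\le n}\|v^k\|\le Cn$. By (3.1), $\|v^k\|\le C(1+\sqrt n\,\|e^k\|)$.

Let $X=\max_{1\le k\le n}k^2\|e^k\|$. For $2\le k\le n$, apply (3.7) on the interval from $\lfloor k/2\rfloor\ge k/3$ to $k$. Bound the sum of squares by the largest term times the sum. This gives
$$k^2\|e^k\|^2\le Cn\big(1+\sqrt n\,X/k^2\big).$$
The same bound holds for $k=1$ by (3.3). Multiplying by $k^2$ and maximizing, we get $X^2\le C(n^3+n^{3/2}X)$. Hence $X\le Cn^{3/2}$. This bounds $e^n$, and (3.1) then bounds $V_n$. $\square$

For (1.3), assumption (A2) supplies the hypothesis, with $\rho_1=\kappa\sqrt\lambda$ and $\rho_0=2\rho_1(1+J(d^\dagger))$.

**Theorem 3.5.** *Assume (A1) and (A2), and let $u^\dagger$ solve (1.2) with data $f^\dagger$. Run (1.3) with data $f_j$, where $\|f_j-f^\dagger\|\le\delta_j$. If $k_j\to\infty$ and $k_j\delta_j^2\to0$, then*
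$$J(d^{k_j})\to J(\mathcal Du^\dagger),\qquad R_{k_j}=O(k_j^{-1/2}).$$
*The sequence $u^{k_j+1}$ is bounded, and its weak cluster points solve (1.2) with data $f^\dagger$. If $J=\|\cdot\|_1$ on $\ell_2$, then the norm distance from $u^{k_j+1}$ to the solution set tends to zero.*

*Proof.* For $t>0$, the sets $\{d:\Psi_T(d;f^\dagger)\le J(d^\dagger)-t\}$ are weakly compact and decrease with $T$. A common point $d$ would satisfy $Q_{f^\dagger}(d)=0$ and $J(d)<J(d^\dagger)$, contradicting the optimality of $u^\dagger$. So these sets are eventually empty, and $g(T,f^\dagger)$ decreases to $0$.

By Lemma 2.1, there are admissible pairs $(2k_j,\Delta_j)$ with $\Delta_j\to0$. Proposition 3.4 gives $V_{k_j}\to0$ and
$$R_{k_j}\le\|e^{k_j}\|+\sqrt\mu\,\delta_j=O(k_j^{-1/2}).$$
Thus $d^{k_j}$ is bounded by (A2), and $u^{k_j+1}$ is bounded by (A1).

If a subsequence of $u^{k_j+1}$ converges weakly to $u$, then $Au=f^\dagger$ and $d^{k_j}\rightharpoonup\mathcal Du$. Lower semicontinuity shows that $u$ is a solution. In $\ell_1$, coordinatewise convergence together with convergence of the norms implies norm convergence. In that case $d^{k_j}\to\mathcal Du$ along the subsequence, and (A1) gives $u^{k_j+1}\to u$. $\square$

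The choice $\delta_j=0$ is allowed and gives convergence for exact data. The same argument applies to any Douglas–Rachford iteration.

**Corollary 3.6.** *Let $F,G$ be closed proper convex functions on a Euclidean space. Suppose that $F+G$ is proper and has a nonempty bounded set of minimizers. For every $z^0$, the iterates (2.1) satisfy*
$$F(x^k)+G(y^k)\to\min(F+G),\qquad \|x^k-y^k\|=O(k^{-1/2}),$$
*and $\operatorname{dist}(y^k,\arg\min(F+G))\to0$.*

*Proof.* Let $x^*=y^*$ be a minimizer, so that $\xi=0$. Consider the function $V+\|e\|^2$ and the restriction of $V$ to $\{\|e\|\le\|r^0\|\}$. A direction of recession of either function has the form $(h,h)$, where $h$ is a direction of recession of $F+G$ [20, Theorem 9.3]. Hence $h=0$. Both functions therefore have compact sublevel sets and grow at least linearly.

For the first function, the nested set argument above yields admissible pairs $(2n,\Delta_n)$ with $\Delta_n\to0$. For the second, since $\|r^k\|\le\|r^0\|$, we obtain the hypothesis of Proposition 3.4. That proposition gives the two displayed assertions and the boundedness of $y^k$. Cluster points are minimizers by lower semicontinuity. $\square$

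In infinite dimensions, uniqueness of the solution and $g(T,f^\dagger)\to0$ cannot replace (A2). On $\ell_2$, take $\mathcal D=I$, $\lambda=\mu=1$, $f=0$,
$$A=\operatorname{diag}(8^{-i}),\qquad J(d)=\sum_{i\ge1}4^{-i}|d_i+2^{i+1}|.$$
The unique solution is $0$, and $g(T,0)\le\sum_i\min\{2^{1-i},4^i/T\}\to0$. Let $\tan\theta_i=8^{-i}$. Induction in (1.3) gives, for $k\ge1$,
$$b_i^k=4^{-i},\qquad d_i^k=-2^i\cos^{k-2}\theta_i\,\sin k\theta_i,\qquad c_i^k=2^i(\cos^{k-2}\theta_i\,\cos k\theta_i-1).$$
Here the absolute values in $J$ never change sign, because $|d_i^k|<2^{i+1}$. Taking $k$ nearest to $\pi/(2\theta_i)$ shows that $d^k$ is unbounded.

### 3.3. Error estimates

Rates for ill-posed problems require a condition on $u^\dagger$. We use a variational source condition [11, 8], stated for the penalized model.

**(VSC)** There are a concave nondecreasing function $\varphi:[0,\infty)\to[0,\infty)$, a number $\beta>0$ and an error measure $E$ such that, for all $d$,
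$$\beta\min\{\|d-d^\dagger\|,\|d-d^\dagger\|^2\}\ \le\ E(d)\ \le\ J(d)-J(d^\dagger)+\varphi\big(Q_{f^\dagger}(d)^{1/2}\big).$$

Put $\psi(T)=\sup_{t\ge0}\{\varphi(t)-\frac T2t^2\}$. Since $E\ge0$, we have $g(T,f^\dagger)\le\psi(T)$.

From now on, $C$ depends only on upper bounds for $\lambda$, $\kappa$, $J(d^\dagger)$ and $1/\beta$, unless stated otherwise. It does not otherwise depend on $A$, $\mathcal D$, $\mu$, $\varphi$, the noise or the dimension.

**Theorem 3.7.** *Assume (A1), (A2) and (VSC). Let $T\ge8$ and $0<\Delta\le1$ satisfy*
$$\Delta\ge\max\{\psi(T),\ g(T,f),\ \lambda\|d^\dagger\|^2/(2T)\}.$$
*Let $n\le T/2$, and suppose that either $n\ge T/4$ or $R_n^2\le Q_f(d^\dagger)+\Delta/T$. Then*
$$E(d^n)\le C\Delta,\qquad Q_{f^\dagger}(d^n)\le C\Delta/T,\qquad \Psi_T(d^n;f)-\inf_d\Psi_T(d;f)\le C\Delta .$$

*Proof.* By Lemma 2.1, $(T,\Delta)$ is admissible. We first show that the iterates stay bounded. Let $1\le k\le T/2$ and $\theta=2k/T$. Since $V\ge-J(d^\dagger)$,
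$$V+2k\langle\xi,e\rangle+k\|e\|^2=(1-\theta)V+\theta\Big(V+T\langle\xi,e\rangle+\frac T2\|e\|^2\Big)\ge-J(d^\dagger)-1 .$$
So $(2k,\ 1+J(d^\dagger)+\lambda\|d^\dagger\|^2)$ is admissible. Proposition 3.4 and (A2) give $\|d^k-d^\dagger\|\le C$, and this is also true for $k=0$. By (VSC), $\|v^k\|^2\le CE(d^k)$.

The inequality $\psi(T)\le\Delta$ gives $\varphi(Z/T)\le2\Delta$. By concavity and monotonicity, $\varphi(t)\le2\Delta+Zt$ for all $t$. Thus (VSC) and (3.1) imply
$$\|v^k\|^2+E(d^k)\le C(Z\|e^k\|+\Delta),\qquad 0\le k\le T/2. \tag{3.8}$$

Let $X=\max_{1\le k\le T/2}k\|e^k\|$. For $k\ge2$, apply (3.7) on the interval from $\lfloor k/2\rfloor$ to $k$ and insert (3.8). We get
$$\tfrac12k^2\|e^k\|^2\le k^2H_k\le C(Z^2+ZX).$$
Since also $\|e^1\|^2\le14Z^2$, it follows that $X\le CZ$. Hence $H_k\le CZ^2/k^2$ for $2\le k\le T/2$.

Under either hypothesis on $n$, we now have $H_n\le C\Delta/T$. By (3.1), (3.2) and (3.8),
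$$T\|e^n\|^2+|V_n|+W_n+\|v^n\|^2+E(d^n)\le C\Delta. \tag{3.9}$$
This proves the first two assertions. The third follows from
$$\Psi_T(d^n;f)-\Psi_T(d^\dagger;f)\le V_n+\tfrac T2H_n$$
and $g(T,f)\le\Delta$. $\square$

### 3.4. The discrepancy principle

The best value of $T$ depends on $\varphi$, which is unknown. We therefore stop at
$$k_*=\min\{k\ge0:\ R_k\le\tau\sqrt\mu\,\delta\}. \tag{3.10}$$
This is (1.5) with the splitting residual included. A rule of this type was used for strongly convex penalties in [13].

**Theorem 3.8.** *Assume (A1), (A2) and (VSC). Let $\tau>1$, $\delta>0$, $\|\epsilon\|\le\delta$ and*
$$\eta=\varphi(\sqrt\mu\,\delta)+\sqrt\mu\,\delta .$$
*There are $C$ and $\eta_0>0$, depending on $\tau$ and on the quantities listed above, such that $\eta\le\eta_0$ implies*
$$k_*\le\frac{C\eta}{\mu\delta^2},\qquad E(d^{k_*})+|J(d^{k_*})-J(d^\dagger)|\le C\eta .$$

*Proof.* Put $\delta_1=\sqrt\mu\,\delta$ and $m=\lceil\eta/\delta_1^2\rceil$. If $\eta\le\frac14$, then $m\ge1/\delta_1\ge4$ and $m\delta_1^2\le2\eta$. Concavity gives $\varphi(t)\le\eta(1+t/\delta_1)$. For $T\ge2m$, it follows that
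$$\psi(T)\le\psi(T/2)\le\eta+\frac{\eta^2}{T\delta_1^2}\le T\delta_1^2 .$$
By (2.5), Theorem 3.7 applies with $\Delta=(2+\lambda\|d^\dagger\|^2)T\delta_1^2$, provided that this number is at most $1$.

Let $K$ be an integer to be chosen. For $\eta_0$ small in terms of $K$, we may use (3.9) with $T=2k$ to obtain
$$\|e^k\|\le C\delta_1,\qquad W_k+\|v^k\|^2\le Ck\delta_1^2,\qquad m\le k\le Km. \tag{3.11}$$
The constant here does not depend on $K$.

Suppose that $k_*>Km$. Since $\|\xi\|\le\delta_1$, for $k\le Km$ we have
$$\langle r^k,e^k\rangle\ge\|r^k\|(\|r^k\|-\delta_1)\ge(\tau-1)\delta_1^2 .$$
Let $\ell\ge2$ and $a\ge m$ be integers with $b=\ell a\le Km$. Sum (3.6) over $a<k\le b$. By (3.11), (2.2) and the Cauchy–Schwarz inequality,
$$(\tau-1)(b-a)\delta_1^2\le C(a+\sqrt b)\,\delta_1^2+Cb\,\delta_1\big(\|r^a\|^2-\|r^b\|^2\big)^{1/2}.$$
We have $b-a\ge b/2$ and $a+\sqrt b\le2b/\sqrt\ell$. Fix $\ell$ so large that the first term on the right is at most half the left side. Then
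$$\|r^a\|^2-\|r^{\ell a}\|^2\ge c\,\delta_1^2,$$
with $c>0$ independent of $K$.

Now take $K=\ell^N$ and add these inequalities for $a=m,\ell m,\dots,\ell^{N-1}m$. We get $Nc\,\delta_1^2\le\|r^m\|^2\le C\delta_1^2$, which is false for a large fixed $N$. With this $K$, therefore, $k_*\le Km$.

Finally, $\|e^{k_*}\|\le(\tau+1)\delta_1$. Applying (3.1) with $T=2Km$ gives $|V_{k_*}|\le CT\delta_1^2\le C\eta$. By (VSC),
$$E(d^{k_*})\le V_{k_*}+\varphi((\tau+1)\delta_1)\le C\eta .\qquad\square$$

This makes precise the sense in which early stopping solves (1.4). By (VSC), the optimal value of (1.4) lies between $J(d^\dagger)-2\eta$ and $J(d^\dagger)$. So $J(d^{k_*})$ is within $C\eta$ of that value. At the same time, $u^{k_*+1}$ satisfies the constraint up to the factor $\tau$, and $\|\mathcal Du^{k_*+1}-d^{k_*}\|\le\tau\sqrt{\mu/\lambda}\,\delta$.

## 4. Frame based image restoration

In this section, $\mathcal D$ is the analysis operator of a finite or countable tight frame, so that $\mathcal D^*\mathcal D=I$. We take $J=\|\cdot\|_1$ and assume $d^\dagger\in\ell_1$. Coefficient errors bound image errors, since $\|\mathcal D^*d-u^\dagger\|\le\|d-d^\dagger\|_1$.

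### 4.1. The balanced model

We have $\|\mathcal Du-d\|^2=\|u-\mathcal D^*d\|^2+\|(I-\mathcal D\mathcal D^*)d\|^2$. Eliminating $u$ from $Q_f$ therefore gives
$$\Psi_T(d;f)=\|d\|_1+\frac{\lambda T}2\|(I-\mathcal D\mathcal D^*)d\|^2+\frac T2\|M^{1/2}(A\mathcal D^*d-f)\|^2, \tag{4.1}$$
where $M=(\mu^{-1}I+\lambda^{-1}AA^*)^{-1}$.

This is the balanced model (4.15) of [5], with the data term preconditioned as in (4.12) of [5]. Thus, under the hypotheses of Theorem 3.7, $k$ steps of the analysis based algorithm minimize the balanced model with $T=2k$ to within $C\Delta$.

Define
$$\mathcal Kh=\big(\sqrt\lambda\,(I-\mathcal D\mathcal D^*)h,\ M^{1/2}A\mathcal D^*h\big),$$
so that $Q_{f^\dagger}(d^\dagger+h)=\|\mathcal Kh\|^2$. For a finite index set $S$, let $\gamma_S\in[0,\infty]$ be the least constant such that
$$\|h_S\|_1\le\gamma_S\|\mathcal Kh\|+\tfrac14\|h\|_1\quad\text{for all }h\in\ell_1 .$$
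The next lemma is the argument of Burger, Flemming and Hofmann [3] and Flemming and Gerth [7], applied to $\mathcal K$.

**Lemma 4.1.** *Condition (VSC) holds with $E(d)=\frac12\|d-d^\dagger\|_1$, $\beta=\frac12$ and*
$$\varphi(t)=2\inf_{S:\,\gamma_S<\infty}\big(\|d^\dagger_{S^c}\|_1+\gamma_St\big).$$
*If $A$ is injective, then every $\gamma_S$ is finite and $\varphi(t)\to0$ as $t\to0$.*

*Proof.* By the triangle inequality,
$$\|d^\dagger+h\|_1-\|d^\dagger\|_1\ge\|h\|_1-2\|h_S\|_1-2\|d^\dagger_{S^c}\|_1\ge\tfrac12\|h\|_1-2\gamma_S\|\mathcal Kh\|-2\|d^\dagger_{S^c}\|_1 .$$
This is (VSC).

If $A$ is injective, so is $\mathcal K$, and $\mathcal K^*$ has dense range. For each of the finitely many sign vectors $s$ supported on $S$, choose $w$ with $\|\mathcal K^*w-s\|\le\frac14$. Then $\langle s,h\rangle\le\|w\|\,\|\mathcal Kh\|+\frac14\|h\|_1$, so $\gamma_S<\infty$. Since $d^\dagger\in\ell_1$, it follows that $\varphi(t)\to0$. $\square$

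### 4.2. Image deblurring

**Theorem 4.2.** *Let $A$ be injective, $\mathcal Du^\dagger\in\ell_1$, $\tau>1$ and $\|\epsilon\|\le\delta$.*

*(i) For all sufficiently small $\delta>0$, the rule (3.10) terminates, and*
$$\|d^{k_*}-d^\dagger\|_1\le C\inf_S\Big(\|d^\dagger_{S^c}\|_1+(1+\gamma_S)\sqrt\mu\,\delta\Big),$$
*where $C$ depends only on $\tau$, $\lambda$ and $\|d^\dagger\|_1$. The right side tends to zero with $\delta$, and it is $O(\delta)$ if $d^\dagger$ has finite support.*

*(ii) For all sufficiently small $\delta>0$, the rule (1.5) terminates at some index $k(\delta)$, and $\|u^{k(\delta)}-u^\dagger\|\to0$ as $\delta\to0$.*

*Proof.* Part (i) follows from Theorem 3.8 and Lemma 4.1.

For (ii), note that $k(\delta)\le k_*+1$. Thus $k(\delta)\delta^2\to0$ by Theorem 3.8. Every sequence $\delta_j\to0$ has a subsequence along which $k(\delta_j)$ either tends to infinity or equals a constant $k$.

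In the first case, Theorem 3.5 applies, and $u^\dagger$ is the only solution. In the second case, we use that $u^k$ depends continuously on the data. The stopped iterates converge to the $k$th iterate $\bar u$ for exact data. By (1.5), $A\bar u=f^\dagger$, so $\bar u=u^\dagger$. $\square$

No rate is claimed for (1.5). Unlike $R_k$, the data residual alone need not be monotone, and it may become small early.

### 4.3. White noise

The norm of white noise grows with the number of pixels, so Theorem 4.2 is then pessimistic. Theorem 3.7 depends on the noise only through $g(T,f)$, which can be much smaller than $T\mu\|\epsilon\|^2$.

**Theorem 4.3.** *Let $T\ge8$, and suppose that $\epsilon=\epsilon_1+\epsilon_2$ with $T\|\mathcal DA^*M\epsilon_2\|_\infty\le\frac12$. Let $S$ be a finite set such that*
$$\Delta:=2\|d^\dagger_{S^c}\|_1+\frac{4\gamma_S^2+\lambda\|d^\dagger\|^2}{T}+T\mu\|\epsilon_1\|^2\le1 .$$
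*Then, for $T/4\le n\le T/2$,*
$$\|d^n-d^\dagger\|_1\le C\Delta,\qquad\|\mathcal K(d^n-d^\dagger)\|^2\le C\Delta/T,$$
*where $C$ depends only on upper bounds for $\lambda$ and $\|d^\dagger\|_1$.*

*Proof.* By (4.1),
$$g(T,f)=\sup_h\Big\{\|d^\dagger\|_1-\|d^\dagger+h\|_1+T\langle M\epsilon,A\mathcal D^*h\rangle-\frac T2\|\mathcal Kh\|^2\Big\}.$$
Since $M\le\mu I$, the noise term is at most $\frac12\|h\|_1+T\sqrt\mu\,\|\epsilon_1\|\,\|\mathcal Kh\|$. Lemma 4.1 now gives
$$g(T,f)\le2\|d^\dagger_{S^c}\|_1+\frac{(2\gamma_S+T\sqrt\mu\,\|\epsilon_1\|)^2}{2T}\le\Delta .$$
Likewise $\psi(T)\le\Delta$. Apply Theorem 3.7, passing to the limit from above if $\Delta=0$. $\square$

**Corollary 4.4.** *In the discrete setting, let the frame have $N\ge3$ elements and let $\epsilon\sim\mathcal N(0,\sigma^2I)$. Put*
$$T=\big(2\sigma\sqrt{\lambda\mu\log N}\big)^{-1}.$$
*Suppose that $T\ge8$ and that the number $\Delta$ of Theorem 4.3, with $\epsilon_1=0$, is at most $1$. With probability at least $1-2/N$, all iterates with $T/4\le n\le T/2$ satisfy*
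$$\|d^n-d^\dagger\|_1\le C\Big(\|d^\dagger_{S^c}\|_1+(1+\gamma_S^2)\,\sigma\sqrt{\lambda\mu\log N}\Big).$$
*If $d^\dagger$ is supported on $S$, then on the same event*
$$\|\mathcal K(d^n-d^\dagger)\|^2\le C\lambda\mu\,(1+\gamma_S^2)\,\sigma^2\log N .$$

*Proof.* We have $\|MA\|\le\frac12\sqrt{\lambda\mu}$, and the frame elements have norm at most one. So each entry of $\mathcal DA^*M\epsilon$ is centered Gaussian with standard deviation at most $\frac12\sigma\sqrt{\lambda\mu}$. A union bound gives $T\|\mathcal DA^*M\epsilon\|_\infty\le\frac12$ with the stated probability. Take $\epsilon_2=\epsilon$ in Theorem 4.3. $\square$

The stopping index here does not depend on $S$ or on $u^\dagger$, and the restored image is $\mathcal D^*d^n$. Suppose that $\mathcal K$ satisfies the restricted eigenvalue condition
$$\|\mathcal Kh\|\ge\nu\|h_S\|\quad\text{whenever }\|h_{S^c}\|_1\le3\|h_S\|_1 .$$
Then $\gamma_S^2\le|S|/\nu^2$. For sparse images with bounded $\|d^\dagger\|_1$ and fixed $\lambda,\mu,\nu$, the two bounds have the orders $|S|\sigma\sqrt{\log N}$ and $|S|\sigma^2\log N$ proved for the Lasso in [2]. The analysis of unsplit Bregman dynamics in [19] uses an irrepresentable condition, which is not needed here.

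### 4.4. Sharpness of the rates

We end with a diagonal model of deblurring, in which the bounds have the optimal order for both kinds of noise. Let $\mathcal D=I$, $\lambda=\mu=1$ and $A=\operatorname{diag}(i^{-a})$. Assume $|u_i^\dagger|\le i^{-1-\alpha}$, where $a,\alpha>0$. In this subsection constants depend on $a$, $\alpha$ and $\tau$. For $S=\{1,\dots,s\}$,
$$\|d^\dagger_{S^c}\|_1\le Cs^{-\alpha},\qquad\gamma_S\le Cs^{a+1/2}.$$

For deterministic noise, Theorem 4.2 with $s\asymp\delta^{-1/(\alpha+a+1/2)}$ gives the $\ell_1$ error
$$O\big(\delta^{\alpha/(\alpha+a+1/2)}\big).$$

For white noise in any finite dimension, take $s\asymp\sigma^{-1/(\alpha+a+1)}$ and $T=s^a/\sigma$. Obtain $\epsilon_2$ by clipping the $i$th entry of $\epsilon$ at $\pm\frac12\sigma(i/s)^a$. The condition on $\epsilon_2$ in Theorem 4.3 then holds, and Gaussian tails give $\mathbb E\|\epsilon_1\|^2\le C\sigma^2s$. For small $\sigma$, with probability at least $0.99$, the $\ell_1$ error is
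$$O\big(\sigma^{\alpha/(\alpha+a+1)}\big),$$
with no logarithmic factor.

Both errors have order $s^{-\alpha}$, and no method does better on this class when the dimension is at least $2s$. To see this, let the coordinates $s<i\le2s$ take the values $\pm c\,s^{-1-\alpha}$, with $c$ small. In the deterministic case, the noise can cancel their whole contribution to the data. In the Gaussian case, each contributes at most $\sigma$ to its own observation, so any method misses a fixed fraction of independent random signs. Either way, an error of order $s^{-\alpha}$ remains.
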